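# Causal Forecasting for a Typical Process: Sharp Generalization Rates for Random Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster fitted to observational data can be far less accurate under an intervention. For autoregressive models, the ratio of causal to statistical excess error is at most twice the condition number of the autocovariance matrix, and it can be arbitrarily large. We ask how large it is for a *typical* process, whose $p$ coefficients are uniform on the stability domain. Suppose that an intervention resamples the $k$ most recent values independently. We prove that the ratio has order $pk^2/(\log k)^{3/2}$ for the worst forecaster. For least squares in large samples it has order $k^2/\sqrt{\log k}$, whatever the value of $p$. The condition number itself has order $p^4/\log^2p$. Each rate holds from above and from below in probability, including the logarithmic factor. For a single intervened value we also find the limit law, which has infinite mean.

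## 1 Introduction

Vankadara et al. (2021) showed that statistical and causal forecast errors can diverge even in a linear model without confounding. They bounded the divergence by the condition number $\kappa$ of the autocovariance matrix, and gave processes of order two for which the bound is tight up to a constant. They then tested the bound on random stable processes, obtained by drawing coefficients uniformly and rejecting the unstable ones.

That experiment contains a question of its own. For a uniformly drawn stable AR(2) process, the lag-one autocorrelation $\rho$ is uniform on $(-1,1)$. Resampling the last observation can multiply the excess error of a forecaster by $1/(1-|\rho|)$. This factor is unbounded, but its median is 2, so severe failures are exceptional. At higher orders the volume of the stability domain concentrates near its boundary, and it is no longer clear what to expect. We therefore ask:

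> *How well do autoregressive forecasters generalize to interventions when the true process is a typical stable one?*

**Connection to Multiplicative Chaos.** As the order grows, the logarithm of the autoregressive polynomial approaches a log-correlated Gaussian series. The spectral density and its reciprocal then both sit exactly at the critical point of Gaussian multiplicative chaos. This explains the logarithmic factors in our rates.

**Our Contributions.**

a. We find the order of the causal-to-statistical error ratio for every number of intervened lags, for the worst forecaster and for least squares (Theorem 1).

b. We find the order of both extreme eigenvalues of the autocovariance matrix, and hence of $\kappa$ (Theorem 2).

c. For one intervened lag, we give the exact law of the ratio and its limit (Proposition 1).

d. We show that, under a stability margin, the typical one-lag ratio does not grow with the order (Corollary 1).

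## 2 Causal Learning Theory for a Random Process

**Notation.** Write $\ell_m=1+\log m$. For families of nonnegative random variables, $A\lesssim B$ means that for every $\varepsilon>0$ there is a $C_\varepsilon$ with $\mathbb P(A>C_\varepsilon B)\le\varepsilon$ for all parameter values in the stated range. We write $A\asymp B$ if also $B\lesssim A$. The letters $c,C$ denote deterministic positive constants that may change from line to line.

**Statistical and Causal Models.** Let
$$x_t=a_1x_{t-1}+\dots+a_px_{t-p}+\epsilon_t,$$
where the noise is i.i.d. with mean 0 and variance 1. We read this as a structural equation. The stability domain $\mathcal D_p$ consists of those $a$ for which $\phi_p(z)=1-\sum_j a_jz^j$ has no zero in $|z|\le1$. Unless stated otherwise, **$a$ is uniform on $\mathcal D_p$** and the process is stationary. Its autocovariances are $\gamma_j$, its autocovariance matrix of size $k$ is $\Sigma_k$, and $\Sigma=\Sigma_p$.

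**Definition 2.1 (Statistical and causal errors).** For a forecaster with coefficients $\hat a\in\mathbb R^p$, let $\mathcal S$ be the mean squared error in predicting $x_t$. For $1\le k\le p$, let $\mathcal G_k$ be this error when $x_{t-1},\dots,x_{t-k}$ are set to independent draws from the stationary marginal.

These are the errors of Vankadara et al., whose main text treats $k=1$ and whose supplement allows consecutive lags. Older values are unaffected by the intervention. So, with $v=\hat a-a$,
$$\mathcal S-1=v^\top\Sigma v,\qquad \mathcal G_k-1=v^\top\Gamma_kv,\qquad \Gamma_k=\begin{pmatrix}\gamma_0I_k&0\\0&\Sigma_{p-k}\end{pmatrix}.$$

**Definition 2.2 (Causal amplification).** The *worst-case* and *least squares* amplifications are
$$\Lambda_k=\sup_{\hat a\ne a}\frac{\mathcal G_k-1}{\mathcal S-1},\qquad R_k=\frac1p\operatorname{tr}(\Gamma_k\Sigma^{-1}).$$

To interpret $R_k$, fix $a$ and fit $\hat a$ by least squares on $n$ observations. Then $\sqrt n\,v$ converges in law to $N(0,\Sigma^{-1})$ (Brockwell and Davis, 1991, Chapter 8). Hence $(\mathcal G_k-1)/(\mathcal S-1)$ converges in law to
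$$\xi^\top\Sigma^{-1/2}\Gamma_k\Sigma^{-1/2}\xi\,/\,\xi^\top\xi,\qquad \xi\sim N(0,I_p),$$
and this limit has mean $R_k$.

## 3 Causal Generalization for a Typical AR Process

We first express both amplifications through one block of the precision matrix. All proofs are in Appendix B.

**Lemma 1 (Amplification and the precision matrix).** Fix any $a\in\mathcal D_p$. Let $Q$ be the upper left $k\times k$ block of $\Sigma^{-1}$, and let $\Theta=\operatorname{tr}(\Sigma_kQ)$. Then
$$\gamma_0\|Q\|\le\Lambda_k\le\gamma_0\|Q\|+\Theta,\qquad \gamma_0\operatorname{tr}Q\le pR_k=\gamma_0\operatorname{tr}Q+\Theta+p-2k.$$
With $g=\gamma_0(1-a_p^2)$, we have $\Lambda_1=g+\sqrt{g^2-g}$ and $R_1=1+2(g-1)/p$.

**Theorem 1 (Typical causal generalization).** Over the range $1\le k\le p$,
$$\Lambda_k\asymp\frac{p\,k^2}{\ell_k^{3/2}},\qquad R_k\asymp\frac{k^2}{\ell_k^{1/2}}.$$

The bound of Vankadara et al. (2021, Proposition 1 and its proof) gives $\Lambda_k\le2\kappa(\Sigma)$. Our second theorem evaluates it.

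**Theorem 2 (Typical condition number).** Over the range $p\ge1$,
$$\lambda_{\max}(\Sigma)\asymp\frac{p^2}{\ell_p^{1/2}},\qquad \lambda_{\min}(\Sigma)\asymp\frac{\ell_p^{3/2}}{p^2},\qquad \kappa(\Sigma)\asymp\frac{p^4}{\ell_p^{2}}.$$

The two extreme interventions compare as follows.

| Intervention | Least squares | Worst forecaster | Bound $2\kappa$ |
|---|---|---|---|
| Most recent lag | $1$ | $p$ | $p^4/\log^2p$ |
| All $p$ lags | $p^2/\sqrt{\log p}$ | $p^3/(\log p)^{3/2}$ | $p^4/\log^2p$ |

**Divergence is typical, but polynomial.** At high order, most stable processes admit forecasters with a large error ratio. The condition number overstates this ratio by a factor of order $p^3/\log^2p$ for one lag, and $p/\sqrt{\log p}$ for all lags. Since $\Lambda_k\ge1$, we have $\mathcal G_k\le\Lambda_k\mathcal S$. Any statistical generalization bound therefore becomes a causal one after multiplication by $\Lambda_k$.

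**For least squares, the length of the intervention matters.** The rate for $R_k$ does not involve $p$. Intervening on a fixed number of lags costs a factor that is bounded in probability, even though $\kappa$ diverges.

**Few directions carry the loss.** The ratio of trace to norm of $\Sigma^{-1/2}\Gamma_k\Sigma^{-1/2}$ is $pR_k/\Lambda_k\asymp\ell_k$. This $p\times p$ matrix thus has logarithmic effective rank.

For a single lag we can give the whole distribution.

**Proposition 1 (Exact law for one lag).** The variable $1/g$ is a product of independent $\mathrm{Beta}(\lceil j/2\rceil,\frac12)$ variables, $1\le j<p$. As $p\to\infty$,
$$\big(2\gamma_0/p,\ \Lambda_1/p,\ R_1\big)\longrightarrow(W,\ W,\ 1+W)\quad\text{in law}.$$
Here $0<W<\infty$ and, with $G$ the Barnes function,
$$\mathbb E\,W^{-s}=\left(\frac{G(s+3/2)}{G(s+1)\,G(3/2)}\right)^2\quad(s>-1),\qquad \mathbb P(W>x)\sim\frac{\log x}{\pi x}\quad(x\to\infty).$$

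We can also impose a stability margin.

**Corollary 1 (Stability controls typical causal generalization).** Let $\delta=e^{-1/m}$ with $1\le m\le p$. Draw $a$ uniformly among the coefficient vectors whose companion matrix has spectral radius below $\delta$. Then $\Lambda_1\asymp m/\ell_m^{1/2}$.

Here $m$ is comparable to $1/(1-\delta)$. Corollary 2 of Vankadara et al. states a bound of order $1/(1-\delta)$ for every process, with a constant depending on $p$. That rate cannot hold in the worst case: an AR(2) process with a double eigenvalue $\delta$ has $\Lambda_1=(1+\delta^2)/(1-\delta)^2$. Corollary 1 shows that it does hold typically, with a logarithmic gain and no dependence on $p$.

## 4 Consequences for Simulations

We report no new experiments, but the results bear on how such experiments are read. For every $p\ge2$ we have $g\ge1/(1-\rho^2)$, where the lag-one autocorrelation $\rho$ is uniform on $(-1,1)$. Thus $\mathbb E\Lambda_1=\mathbb ER_1=\infty$. Averages of these ratios over random processes do not settle, so quantiles are the appropriate summary.

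Vankadara et al. sample from $\mathcal D_p\cap[-2,2]^p$, which equals $\mathcal D_p$ only for $p\le2$. The infinite means persist there, because the box contains every process whose partial autocorrelations beyond the first are small enough. Our large-$p$ rates concern the whole stability domain.

## 5 Related Work

**Causal Generalization.** The errors and the condition number bound are due to Vankadara et al. (2021). We know of no earlier typical-case rates for $\Lambda_k$, $R_k$ or $\kappa(\Sigma)$. Work on condition numbers of random Toeplitz matrices (Pan and Qian, 2012; Manrique-Mirón, 2020) takes the diagonals to be independent, which is a different ensemble.

**Random Stable Polynomials.** Jones (1987) found that the uniform law has independent Beta partial autocorrelations. These laws belong to the family of Killip and Nenciu (2004); see also Killip and Kozhan (2015). Lemma 2 below is a case of their construction combined with Szegő quadrature. We include a short proof to fix the normalization.

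**Multiplicative Chaos.** The closest mathematical work concerns complex, rotation-invariant recursion coefficients. In that setting, Chhaibi and Najnudel (2019) identify the limiting spectral measure with Gaussian multiplicative chaos and compute its mass as an independent product. Proposition 1 uses the same product method. Chhaibi, Madaule and Najnudel (2018) find the order of the maximum of the characteristic polynomial, and Lambert et al. (2026) complete the identification of its limit law. The idea of comparing the polynomial with its Gaussian limit inside the disc comes from this line of work. Lemmas 4 and 5 are versions for our real, non-centred coefficients.

The critical factor $1/\sqrt{\log k}$ also appears in Harper (2020) and Soundararajan and Zaman (2022). The largest cell mass at resolution $1/n$ has order $1/\sqrt{\log n}$ for critical cascades (Barral et al., 2014) and for critical Gaussian chaos (Wong, 2026). Lemma 10 is an analogue for the quadrature weights of a finite, non-Gaussian ensemble. Its proof uses size-biasing and barriers, as in the theory of branching random walks (Aïdékon and Shi, 2014).

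Those results concern fields and measures. Theorems 1 and 2 also require two-sided estimates for a finite Toeplitz matrix and for all leading blocks of its inverse, together with control of the dependence between intervened and untouched lags.

## 6 Discussion and Conclusion

For a typical stable autoregression, the cost of causal generalization is polynomial and much smaller than the condition number. For least squares it depends on how many lags are intervened on, and not on the order.

The results have three limits. They concern scalar processes, and $R_k$ describes the limit of large samples at fixed $p$. Apart from Proposition 1, they give orders in probability and no limit laws. They also depend on the ensemble: if the partial autocorrelations are drawn uniformly instead, Lemma 1 and the law of large numbers give $\Lambda_1=e^{(2-2\log2+o(1))p}$. The vector case and the limit law of $\kappa(\Sigma)\log^2p/p^4$ are left open.

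---

# Supplementary Material

## A Background

**Notation.** We write $\langle f\rangle_m$ for the mean of $f$ on the circle $|z|=e^{-1/m}$. For a power series $f$, $[f]_n$ is the sum of its terms of degree below $n$, and $\|f\|$ is the Euclidean norm of its coefficients. The cited results (F1)–(F6) are stated in Appendix C.

We use two facts about $\lesssim$ without comment. If $B$ is $\mathcal F$-measurable and $\mathbb E[A\mid\mathcal F]\le CB$, then $A\lesssim B$ by Markov's inequality. Also, finitely many parameter values never affect a relation between finite positive variables.

**Partial autocorrelations.** The Levinson–Durbin recursion
$$\phi_0=1,\qquad \phi_j(z)=\phi_{j-1}(z)-\alpha_jz^j\phi_{j-1}(1/z)$$
maps $(\alpha_1,\dots,\alpha_p)\in(-1,1)^p$ bijectively onto $\mathcal D_p$, with $a_p=\alpha_p$ (Barndorff-Nielsen and Schou, 1973). Put $\Pi_j=\prod_{i\le j}(1-\alpha_i^2)^{-1}$. The process has variance $\gamma_0=\Pi_p$ and spectral density $|\phi_p|^{-2}$. Its autocorrelations up to lag $j$ depend only on $\alpha_1,\dots,\alpha_j$.

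Regression on the previous $j\le p$ values has residual filter $\phi_j$ and residual variance $\Pi_p/\Pi_j$. Successive residuals are uncorrelated, so
$$\Sigma^{-1}=\sum_{i=0}^{p-1}\frac{\Pi_{p-1-i}}{\Pi_p}\,f_if_i^\top,\tag{1}$$
where $f_i\in\mathbb R^p$ is the coefficient vector of $z^i\phi_{p-1-i}(z)$.

**The uniform law.** Step $j$ of the recursion acts on the old coefficients by $I-\alpha_jJ$, where $J$ is the reversal matrix of size $j-1$. Taking determinants shows that the $\alpha_j$ are independent, with densities proportional to
$$(1-\alpha)^{\lfloor j/2\rfloor}(1+\alpha)^{\lfloor(j-1)/2\rfloor}.$$
These laws do not depend on $p$. We therefore use one infinite sequence for all orders, with filtration $\mathcal F_j=\sigma(\alpha_1,\dots,\alpha_j)$. Beta integrals give $1-\alpha_j^2\sim\mathrm{Beta}(\lceil j/2\rceil,\frac12)$ and
$$|\mathbb E\alpha_j|\le1/j,\qquad \mathbb E\big[\alpha_j^2(1-|\alpha_j|)^{-10}\big]\le C/j\qquad(j\ge30).\tag{2}$$

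The Blaschke products $b_j(z)=z^{j+1}\phi_j(1/z)/\phi_j(z)$ satisfy $|b_j(z)|\le|z|$ in the disc, and
$$\phi_j=\phi_{j-1}(1-\alpha_jb_{j-1}),\qquad b_j=z\,\frac{b_{j-1}-\alpha_j}{1-\alpha_jb_{j-1}}.\tag{3}$$

## B Proofs of Main Results

**Proof of Lemma 1.** Splitting $\Gamma_k$ into its two diagonal blocks writes $\Sigma^{-1/2}\Gamma_k\Sigma^{-1/2}$ as a sum of two positive semidefinite matrices. The first has norm $\gamma_0\|Q\|$ and trace $\gamma_0\operatorname{tr}Q$.

Let $\rho_i$ be the canonical correlations between the first $k$ lags and the other $p-k$. By block inversion, the $p-k$ nonzero eigenvalues of the second matrix are the numbers $(1-\rho_i^2)^{-1}$, padded with ones. The same is true of the $k$ eigenvalues of $\Sigma_kQ$. So the second matrix has norm at most $\Theta$ and trace $\Theta+p-2k$.

For $k=1$, (1) gives $Q=1-a_p^2$, so $\Theta=g=(1-\rho_1^2)^{-1}$, where $\rho_1=0$ if $p=1$. The smallest eigenvalue of $\Gamma_1^{-1/2}\Sigma\Gamma_1^{-1/2}$ is $1-\rho_1$. Hence $\Lambda_1=(1-\rho_1)^{-1}=g+\sqrt{g^2-g}$. ∎

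**Proof of Proposition 1.** We have $g=\Pi_{p-1}$, which gives the first claim. The Barnes function satisfies $\prod_{i\le J}\Gamma(i+x)=G(J+1+x)/G(1+x)$ and
$$\log\frac{G(J+1+x)}{G(J+1)}=x\big(J\log J-J+\tfrac12\log2\pi\big)+\tfrac{x^2}2\log J+o(1).$$
So, for $s>-1$,
$$\mathbb E\,\Pi_{2J}^{-s}=\prod_{i\le J}\left(\frac{\Gamma(i+s)\Gamma(i+\frac12)}{\Gamma(i)\Gamma(i+s+\frac12)}\right)^2\sim J^{-s}\left(\frac{G(s+\frac32)}{G(s+1)G(\frac32)}\right)^2.$$
The moment generating functions of $\log(\Pi_{2J}/J)$ thus converge near 0. Since $\alpha_p\to0$ in probability, $2\Pi_p/p\to W$ in law. Lemma 1 gives the joint limit.

Omitting the factor $i=1$ shows that $W$ has the law of $W'/(B_1B_2)$. Here the three factors are independent, $B_1,B_2\sim\mathrm{Beta}(1,\frac12)$, and
$$\mathbb E\,W'^{-s}=\left(\frac{G(s+\frac52)}{G(s+2)G(\frac52)}\right)^2\qquad(s>-2).$$
In particular $\mathbb EW'=4/\pi$. Since $\mathbb P(B_1B_2<1/x)\sim(\log x)/(4x)$, the tail follows from (F6). ∎

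From now on we use $\Pi_p\asymp p$.

**Lemma 2 (Nodes and weights).** Let $n=2N-1$ and $X_N=\phi_n(1+b_n)$. Then
$$X_N(z)=\prod_{j=1}^N(1-u_jz+z^2),\qquad u_j=2\cos\theta_j,\quad 0<\theta_j<\pi.$$
In random order, the nodes $u_j$ have density proportional to $\prod_{i<j}(u_i-u_j)^2$ on $[-2,2]^N$.

Let $X^{(j)}$ be $X_N$ without its $j$th factor, and put
$$c_j=\frac1{\sin^2\theta_j\,|X^{(j)}(e^{i\theta_j})|^2}=\frac1{\sin^2\theta_j\prod_{i\ne j}(u_j-u_i)^2}.$$
There are i.i.d. standard exponentials $E_j$, independent of the nodes, with the following properties. First, $D:=\sum_jc_j/E_j\asymp1$. Second, let $\mu_j=c_j/(E_jD)$, and let $\nu_N$ put mass $\mu_j/2$ at each of $e^{\pm i\theta_j}$. Then the moments of $\nu_N$ up to order $n$ are the autocorrelations determined by $\alpha_1,\dots,\alpha_n$.

*Proof.* Write $\phi,b,X$ for $\phi_n,b_n,X_N$. The Blaschke product $b$ is real, has degree $2N$, and satisfies $b(0)=0$ and $b(\pm1)=1$. So $X$ has $2N$ simple zeros on the unit circle, in conjugate pairs. With $\tilde X=\phi(1-b)$, the Herglotz representation gives
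$$F:=\frac{\tilde X}X=\frac{1-b}{1+b}=\sum_jw_j\frac{1-z^2}{1-u_jz+z^2},\qquad w_j>0,\quad\sum_jw_j=1.$$
Conversely, any distinct nodes and any such weights define a polynomial $\phi=(X+\tilde X)/2$ of degree at most $n$, with $\phi(0)=1$. It is stable, because $\operatorname{Re}F\ge0$ in the closed disc and $\tilde X\ne0$ at the zeros of $X$.

In the variable $u=z+1/z$,
$$z^{-N}X=P(u):=\prod_j(u-u_j),\qquad \frac{z^{1-N}\tilde X}{1-z^2}=\sum_jw_j\frac{P(u)}{u-u_j}.$$
The map from $\phi$ to this pair of monic polynomials is an affine bijection. The Jacobian of the pair with respect to $(u_j),(w_j)$ is block triangular, and both diagonal blocks have determinant $\pm\prod_{i<j}(u_i-u_j)$. This gives the law of the nodes. It also shows that $w$ is independent of them and uniform on the simplex. Multiplying $w$ by an independent $\mathrm{Gamma}(N)$ variable produces the $E_j$.

For $0\le l\le n$, let $f(z)=z^l/(\phi(z)\phi(1/z))$. Its mean on the unit circle is the autocovariance $\gamma_l$ of the process of order $n$. The function $f(F-1)=-2z^{l+n+1}/(\phi X)$ is analytic inside the circle and vanishes at 0. The function $f(F+1)=2z^l/(\phi(1/z)X)$ is analytic outside and vanishes at infinity. So $fF$ has mean $\gamma_l$ on a slightly smaller circle and $-\gamma_l$ on a slightly larger one. The residues between them give
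$$\gamma_l=\sum_j\frac{w_j\cos l\theta_j}{|\phi(e^{i\theta_j})|^2}=\sum_j\frac{c_j}{w_j}\cos l\theta_j,$$
where we used $\phi=\tilde X/2$ at the zeros of $X$. This proves the claim on moments. Taking $l=0$ gives $D=\Pi_n/\sum_jE_j\asymp1$. ∎

**Lemma 3 (Removing a node).** For $N\ge2$ and measurable $F\ge0$,
$$\mathbb E\sum_jc_jF(\theta_j,X^{(j)})\le C\int_0^\pi\mathbb EF(\theta,X_{N-1})\,\frac{d\theta}{\sin\theta}.$$
Let $\mathcal O_N$ be the event that $u_1,\dots,u_N,2,-2$ are pairwise at least $N^{-5}$ apart. Then $\mathbb P(\mathcal O_N^c)\le C/N$, and on $\mathcal O_N$ all $\sin\theta_j\ge N^{-3}$.

*Proof.* Multiplication by $c_1$ cancels every factor of the node density that involves $u_1$. The normalizing constant of the density is $N!\,h_0\cdots h_{N-1}$, where $h_i$ is the squared norm of the monic Legendre polynomial of degree $i$ on $[-2,2]$. Since $|du|=2\sin\theta\,d\theta$, the first claim holds with equality for the constant $2/h_{N-1}$, and $h_i\to2\pi$.

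The nodes form a determinantal process with the Legendre kernel. The standard Legendre polynomials are bounded by 1, so the one-point intensity is at most $N^2$ and the two-point intensity is at most $N^4$. A union bound gives the second claim. ∎

**Lemma 4 (Raising the order).** Let $m\ge1$, $|z|=e^{-1/m}$, $|q|\le6$ and $n\ge p\ge30$. Then
$$\mathbb E\big[|\phi_n(z)/\phi_p(z)|^q\,\big|\,\mathcal F_p\big]\le e^{C\sqrt{m/p}},\qquad \mathbb E|b_n(z)|^2\le Cm/n.$$

*Proof.* Fix $|b|\le1$. Expand to second order in $\alpha_j$, and use $|1-\alpha b|\ge1-|\alpha|$ and (2). For $j\ge30$ this gives
$$\mathbb E|1-\alpha_jb|^q\le1+\frac{C|b|}j,\qquad \mathbb E\big[|1-\alpha_jb|^{q-2}|b-\alpha_j|^2\big]\le|b|^2+\frac Cj.\tag{4}$$

Put $\varepsilon_j=\sqrt{m/j}$ and $L_j=|\phi_j(z)|^q(1+\varepsilon_j|b_j(z)|^2)$. Write $b=b_{j-1}(z)$. By (3), (4) and $|z|^2\le1-1/(2m)$,
$$\mathbb E[L_j\mid\mathcal F_{j-1}]\le|\phi_{j-1}(z)|^q\left(1+\varepsilon_j|b|^2+\frac{C|b|}j-\frac{\varepsilon_j|b|^2}{2m}+\frac{C\varepsilon_j}j\right).$$
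Maximizing over $|b|$ shows that the third and fourth terms sum to at most $C^2\varepsilon_j/(2j)$. As $\varepsilon_j\le\varepsilon_{j-1}$, we obtain $\mathbb E[L_j\mid\mathcal F_{j-1}]\le(1+C\varepsilon_j/j)L_{j-1}$. The first claim follows from $\sum_{j>p}\varepsilon_j/j\le2\varepsilon_p$.

With $q=0$, (3) and (4) give $\mathbb E|b_j|^2\le e^{-2/m}(\mathbb E|b_{j-1}|^2+C/j)$. Iterating from $\lfloor n/2\rfloor$ proves the second claim for $n\ge60$. For smaller $n$ it is trivial. ∎

**Lemma 5 (Gaussian limit).** There are i.i.d. standard normal variables $\xi_l$ such that $H(z)=\sum_{l\ge1}\xi_lz^l/\sqrt l$ has the following properties.

(i) The first bound of Lemma 4 holds with $e^H$ in place of $\phi_n$.

(ii) Write $\log X_N-H=\sum_ld_lz^l$ and $\Delta_N=\sum_l|d_l|\exp(-l/N^{1/10})$. Then $\mathbb E\Delta_N^2\le CN^{-1/10}$.

*Proof.* Lemma 4 with $q=\pm1$, together with $x^2\le e^x+e^{-x}-2$, gives $\mathbb E\log^2|\phi_n/\phi_p|\le C\sqrt{m/p}$ for $m\le2p$. By Parseval's identity,
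$$\mathbb E\langle|\log\phi_n-\log\phi_p|^2\rangle_m\le C\sqrt{m/p}.$$
So $\log\phi_n$ converges in mean square, on every circle inside the disc, to a random analytic function $H$. Fatou's lemma gives (i).

Next, $|\log(1+b_n)|\le Cm|b_n|$ on $|z|=e^{-1/m}$. For $N\ge16$ and $1\le m\le N$, Lemma 4 therefore gives
$$\sum_l\mathbb Ed_l^2\,e^{-2l/m}\le C\sqrt{m/N}+Cm^3/N\le Cm^3N^{-1/2}.$$
Taking $m=2N^{1/10}$ and applying Cauchy–Schwarz proves (ii).

Finally, the $l$th coefficient of $\log X_N$ is $-\frac2l\sum_j\cos l\theta_j$. By (F1), these coefficients converge jointly in law to independent $N(0,1/l)$ variables. This identifies the law of $H$. ∎

We record three consequences of (i), for $p\ge30$, $1\le m\le2p$ and $|z|=e^{-1/m}$. First, for $|q|\le6$ and any $\mathcal F_p$-measurable weight function $h\ge0$,
$$\langle|\phi_p|^qh\rangle_m\asymp\langle|e^H|^qh\rangle_m.\tag{5}$$
Indeed, the right side divided by the left is the average of $|e^H/\phi_p|^q$ under an $\mathcal F_p$-measurable probability measure. By Jensen's inequality, its reciprocal is at most the average of $|e^H/\phi_p|^{-q}$. Both averages have bounded expectation.

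Taking $q=\pm1$ in (i), and then $q=-2$ with conditional Jensen, gives the other two:
$$\mathbb E\big(\log|\phi_p(z)|-\operatorname{Re}H(z)\big)^4\le C,\tag{6}$$
$$\mathbb E|\phi_p(z)|^2\le C\,\mathbb E|e^{H(z)}|^2=\frac C{(1-|z|^2)\,|1-z^2|}.\tag{7}$$

**Lemma 6 (Circle averages).** Put $\beta_2(m)=m\ell_m^{-1/2}$, and $\beta_q(m)=m^{q-1}\ell_m^{-3q/4}$ for $q>2$. For $q\in\{-2,2,4,6\}$ and real $1\le m\le2p$,
$$\langle|\phi_p|^q\rangle_m\asymp\beta_{|q|}(m).$$

*Proof.* For $p<30$ the claim follows from compactness. Otherwise, by (5) and the symmetry $H\mapsto-H$, it suffices to treat $\langle e^{q\operatorname{Re}H}\rangle_m$ for $q\in\{2,4,6\}$. Let $Y_t$ and $Z_t$ be as in (F2). Then $Z_t\asymp\beta_q(e^t)$ over $t\ge0$, since $\mathbb EZ_t$ and $\mathbb EZ_t^{-1}$ are bounded for bounded $t$.

*A small moment of $Z_t$.* Let $s\ge1$. The field $Y_{s+t}-Y_s$ has the law of $Y_t(e^s\cdot)$ and has range of dependence $e^{-s}$. Hence $Z_{s+t}$ is at least $e^{-s}\exp(q\min_{[0,1]}Y_s/\sqrt2)$ times the maximum of $\lfloor e^s/2\rfloor$ independent copies of $Z_t$.

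Dudley's bound gives $\mathbb E\max_{[0,1]}|Y_s|\le Cs$, and we know that $Z_{s+t}\lesssim e^{(q-1)s}\beta_q(e^t)$. So, with probability at least $\frac12$, all the copies are at most $e^{Cs}\beta_q(e^t)$. By independence, $\mathbb P(Z_t>e^{Cs}\beta_q(e^t))\le Ce^{-s}$. Thus, for all small $\eta>0$,
$$\sup_t\mathbb E\big(Z_t/\beta_q(e^t)\big)^\eta<\infty.$$

*Comparison.* The field $\operatorname{Re}H(e^{-1/m+i\theta})$ has covariance $\frac12[L(\theta-\theta')+L(\theta+\theta')]$, where
$$L(x)=-\log|1-e^{-2/m+ix}|=-\log(|x|+1/m)+O(1)\qquad(|x|\le\pi).$$
By symmetry we need only consider $0\le\theta\le\pi/2$. Split this range into the intervals $J_i=\frac\pi2[2^{-i-1},2^{-i}]$ with $1\le2^i\le m$, and one remaining interval at 0.

After rescaling $J_i$ to $[0,1]$, the covariance is within $O(1)$ of that of
$$\sqrt{i\log2}\;\xi+Y_t/\sqrt2,\qquad t=\log(m2^{-i}),$$
where $\xi$ is an independent standard normal. The same holds on the remaining interval, with the next value of $i$ and with $t=0$.

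Applying (F3) on $J_0$ gives the lower bound. For the upper bound, (F3) gives
$$\mathbb E\Big(\int_{J_i}e^{q\operatorname{Re}H}d\theta\Big)^\eta\le C\,2^{-i\eta+i\eta^2q^2/2}\,\beta_q(m)^\eta,$$
and likewise on the remaining interval. These bounds are summable for $\eta<2/q^2$. Subadditivity of $x^\eta$ finishes the proof. ∎

**Proof of Corollary 1.** The linear map $a_j\mapsto\delta^{-j}a_j$ sends the given domain onto $\mathcal D_p$. The autoregressive polynomial therefore has the law of $\phi_p(\delta z)$, and Lemma 6 gives $\gamma_0\asymp\beta_2(m)$. Also $a_p^2\le\delta^{2p}\le e^{-2}$. Lemma 1 then gives $(1-e^{-2})\gamma_0\le\Lambda_1\le2\gamma_0$. ∎

**Lemma 7 (Trace and norm of the precision block).** Over $1\le k\le p$,
$$\operatorname{tr}Q\asymp k^2\ell_k^{-1/2},\qquad \|Q\|\asymp k^2\ell_k^{-3/2}.$$

*Proof. Upper bounds.* Let $\mathsf T$ be the upper triangular $k\times k$ Toeplitz matrix whose first row holds the coefficients of $[\phi_p]_k$. The matrix $Q^{-1}$ is the residual covariance of the first $k$ lags after regression on the other $p-k$. Regression on the entire earlier past leaves the smaller covariance $(\mathsf T^\top\mathsf T)^{-1}$. Hence
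$$Q\preceq\mathsf T^\top\mathsf T.\tag{8}$$
By Lemma 6, $\operatorname{tr}Q\le k\|[\phi_p]_k\|^2\le e^2k\langle|\phi_p|^2\rangle_k\lesssim k^2\ell_k^{-1/2}$.

For the norm, conjugate $\mathsf T$ by $\operatorname{diag}(e^{-2i/k})_{i<k}$, and then use subharmonicity of $|\phi_p|^4$:
$$\|\mathsf T\|\le e^2\max_{|z|=e^{-2/k}}|\phi_p(z)|\le C\big(k\langle|\phi_p|^4\rangle_k\big)^{1/4}\lesssim k\ell_k^{-3/4}.$$

*Lower bounds.* Let $K\ge2$, suppose $k\ge\max(K,60)$, and put $m=k/K$ and $p'=\lceil p/2\rceil$. All implicit constants below are independent of $K$. Choose an $\mathcal F_{p'}$-measurable maximizer $z$ of $|\phi_{p'}|$ on the circle $|z|=e^{-1/m}$.

For $0\le i<k/4$, put $j=p-1-i\ge p'$ and $\psi_i=[\phi_j]_{k-i}$. By (1), using the test vector $(1,z,\dots,z^{k-1})$ for the norm,
$$\operatorname{tr}Q\ge\frac{\Pi_{p'}}{\Pi_p}\sum_{i<k/4}\|\psi_i\|^2,\qquad \|Q\|\ge\frac{\Pi_{p'}}{\Pi_p}\,\frac{e^{-K}}k\sum_{i<k/4}|\psi_i(z)|^2.\tag{9}$$

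Comparing coefficients gives
$$\|\psi_i\|^2\ge\langle|\phi_j|^2\rangle_m-e^{1-K}\langle|\phi_j|^2\rangle_k.$$
By Lemma 6, the first term is $\gtrsim K^{-1}k\ell_k^{-1/2}$ and the second is $\lesssim e^{-K}k\ell_k^{-1/2}$.

Next, Lemma 4 with $q=-1$ and Lemma 6 give
$$|\phi_j(z)|\gtrsim|\phi_{p'}(z)|\ge\left(\frac{\langle|\phi_{p'}|^6\rangle_m}{\langle|\phi_{p'}|^4\rangle_m}\right)^{1/2}\gtrsim K^{-1}k\ell_k^{-3/4}.$$
By Cauchy's formula, $\phi_j(z)-\psi_i(z)$ is the mean of $\phi_j(\zeta)(z/\zeta)^{k-i}/(1-z/\zeta)$ over $|\zeta|=e^{-1/k}$. Hölder's inequality yields
$$|\phi_j(z)-\psi_i(z)|\le Ce^{-K/2}\big(k\langle|\phi_j|^4\rangle_k\big)^{1/4}\lesssim e^{-K/2}k\ell_k^{-3/4}.$$

Given $\varepsilon>0$, we can therefore choose $K$ and $c>0$ so that, for each $i$, both $\|\psi_i\|^2\ge ck\ell_k^{-1/2}$ and $|\psi_i(z)|\ge ck\ell_k^{-3/4}$ hold with probability at least $1-\varepsilon$. With probability at least $1-2\varepsilon$, they hold for at least half of the indices. Since $\Pi_{p'}/\Pi_p\asymp1$, (9) gives both bounds. For the remaining bounded range of $k$, use $\operatorname{tr}Q\ge\|Q\|\ge1-\alpha_p^2\gtrsim1$. ∎

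**Lemma 8 (Dependence between the two blocks).** Over $1\le k\le p$, we have $\Theta\lesssim pk\ell_k^3$.

*Proof.* Assume $p\ge30$ and take $N=\max(k,2)^{10}$. By (8) and Lemma 2,
$$\frac\Theta{\gamma_0}\le\frac{\operatorname{tr}(\mathsf T\Sigma_k\mathsf T^\top)}{\gamma_0}=\int\sum_{n=1}^k\big|[\phi_p]_n(\zeta)\big|^2\,d\nu_N(\zeta).$$
The numbers $[\phi_p]_n(\zeta)$ are the Taylor coefficients of $\phi_p(\zeta z)/(1-z)$. So the integrand is at most $e^2\langle|\phi_p(z)|^2/|1-\bar\zeta z|^2\rangle_k$.

Define
$$h(z)=\int\Big|\sum_{i=0}^{k-1}(\bar\zeta z)^i\Big|^2d\nu_N(\zeta).$$
On $|z|=e^{-1/k}$, this is within constant factors of $\int|1-\bar\zeta z|^{-2}d\nu_N(\zeta)$. It involves only autocorrelations of lag below $k$, so it is $\mathcal F_p$-measurable. By (5) and Lemma 5(ii),
$$\frac\Theta{\gamma_0}\le C\langle|\phi_p|^2h\rangle_k\lesssim\langle|X_N|^2h\rangle_k\le C\sum_j\mu_jF_j,\qquad F_j=\langle|X^{(j)}|^2\rangle_k.$$
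The last step holds because the $j$th factor of $X_N$ cancels the kernel at $\zeta=e^{\pm i\theta_j}$.

All $E_j$ exceed $N^{-2}$ with probability at least $1-1/N$, and $\mathbb E[E_j^{-1};E_j>N^{-2}]\le C\ell_N$. As $D\asymp1$, we get $\sum_j\mu_jF_j\lesssim\ell_N\sum_jc_jF_j$. Finally, Lemma 3, the bound $|X_{N-1}|\le2|\phi_{2N-3}|$ and (7) give
$$\mathbb E\Big[\sum_jc_jF_j;\mathcal O_N\Big]\le C\ell_N\,\mathbb E\langle|X_{N-1}|^2\rangle_k\le C\ell_N\,k\ell_k.$$
Since $\ell_N\le C\ell_k$ and $\gamma_0\asymp p$, the claim follows. ∎

**Proof of Theorem 1.** Insert $\gamma_0\asymp p$ and Lemma 7 into Lemma 1. By Lemma 8, the remaining terms satisfy $\Theta+p\lesssim pk\ell_k^3\le Cpk^2\ell_k^{-3/2}$. ∎

It remains to find $\lambda_{\max}(\Sigma)$. For $0<\theta<\pi$ and integers $t\ge1$, put
$$s=\log\frac1{\sin\theta},\qquad U_t(\theta)=\sum_{l\le e^t}\frac{\xi_l\cos l\theta}{\sqrt l}.$$
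The variance of $U_t(\theta)$ is
$$V_t=\sum_{l\le e^t}\frac{\cos^2l\theta}l=\frac{t+\min(t,s)}2+O(1),\tag{10}$$
uniformly in $\theta$. To see this, use $|\sin l\theta|\le l\sin\theta$ for $l\le e^s$, and Abel summation for larger $l$.

**Lemma 9 (Barrier estimates).**

(i) The probability that $|U_t(\theta)|\le t+t^{1/4}+y$ for all $t$ and $\theta$ tends to 1 as $y\to\infty$.

(ii) Fix $y\ge1$, and let $\tau$ be the first $t$ with $U_t(\theta)<\min(t,s)-t^{1/4}-y$. Uniformly in $t$ and $\theta$,
$$\mathbb P(\tau>t)\le C_y\,e^{-c\min(t,s)}\,t^{-1/2}.$$

*Proof.* (i) By (10), $\mathbb E\int_0^\pi\cosh(2U_t)\,d\theta\le Cte^{t}$. If $M=\sup_\theta|U_t|\ge1$, Bernstein's inequality shows that $|U_t|\ge M-1$ on an interval of length $1/(Me^t)$. Markov's inequality gives $\mathbb P(M>x)\le Ctx\,e^{2(t-x)}$ for $x\ge1$. Set $x=t+t^{1/4}+y$ and sum over $t$.

(ii) Let $t_0=\lfloor s\rfloor+1$. For $t\le t_0$ we have $V_t=t+O(1)$, so a Gaussian tail bound gives $\mathbb P(\tau>t)\le C_ye^{-t/3}$. By monotonicity, this proves the claim for all $t\le2t_0$.

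Now let $t>2t_0$. Write $U_{t_0+i}-U_{t_0}=B(\sigma_i)$, where $\sigma_i=i/2+O(1)$ and $B$ is a Brownian motion independent of $U_1,\dots,U_{t_0}$. On $\{\tau>t\}$,
$$B(\sigma_i)\ge-h-i^{1/4}\quad(i\le t-t_0),\qquad h=|U_{t_0}|+t_0^{1/4}+y.$$
The bridges between the times $\sigma_i$ have bounded durations and are independent of the sampled values. With probability at least $c$, the $i$th bridge stays above $-i^{1/4}$ for every $i$. In that case $B(x)\ge-h-C-3x^{1/4}$ for all $x\le\sigma_{t-t_0}$.

By (F4) and Cauchy–Schwarz,
$$\mathbb P(\tau>t)\le Ct^{-1/2}\,\mathbb E[h;\tau>t_0]\le C_y\,t^{-1/2}\sqrt{t_0}\,e^{-t_0/6}.\qquad∎$$

**Lemma 10 (Largest quadrature weight).** We have $\max_j\mu_j\asymp\sum_jc_j\asymp\ell_N^{-1/2}$.

*Proof.* Put $\lambda_j=1+\log^+(1/c_j)$ and $S_d=\sum_jc_j\lambda_j^d$. Given the nodes, $\min_jE_j/c_j$ is exponential with rate $S_0$. Since $D\asymp1$, it follows that $\max_j\mu_j\asymp S_0$. We will show that
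$$S_1\gtrsim1,\qquad S_0\lesssim\ell_N^{-1/2},\qquad S_2\lesssim\ell_N^{1/2}.$$
The lemma then follows from $S_0\ge S_1^2/S_2$.

*The bound on $S_1$.* Fix $x\ge1$. On $\{D\le x\}$ we have $D=\sum_j(c_j/E_j)\mathbf 1\{E_j\ge c_j/x\}$. Given the nodes, this sum has mean at most $(1+\log x)S_1$. Since $D\asymp1$, we get $S_1\gtrsim1$.

*Reduction to a barrier event.* Let $N$ be large and $T=\lfloor\frac1{10}\log(N-1)\rfloor$. If $\log X=\sum_l\eta_lz^l$, write $X[t](\theta)=\sum_{l\le e^t}\eta_l\cos l\theta$. For $t\le T$,
$$|X_N[t]-U_t|\le e\Delta_N,\qquad |X_{N-1}[t]-U_t|\le e\Delta_{N-1}.$$
Let $\mathcal A$ be the event that $\mathcal O_N$ holds and $|X_N[t](\theta)|\le t+t^{1/4}+y$ for all $\theta$ and all $t\le T$. By Lemmas 3, 5 and 9(i), its probability is arbitrarily close to 1 for large $y$ and $N$. Fix $y$. Constants may now depend on it.

Apply Lemma 3 with the indicator of $\mathcal A$ included in $F$. On the right side, $X_N$ is replaced by $X_{N-1}(z)(1-2z\cos\theta+z^2)$. The extra factor contributes $-2V_t$ to $X[t](\theta)$. By (10), if $\Delta_{N-1}\le1$, the event $\mathcal A$ forces
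$$U_t(\theta)\ge\min(t,s)-t^{1/4}-y-C\qquad(t\le T).$$
Define $\tau$ as in Lemma 9(ii), with $y+C$ in place of $y$. For $d\in\{0,2\}$ we obtain
$$\mathbb E[S_d;\mathcal A]\le C\int_{\sin\theta\ge N^{-3}}\Big(\mathbb E[\lambda^d;\tau>T]+\mathbb E[\lambda^d;\Delta_{N-1}>1]\Big)\frac{d\theta}{\sin\theta},\tag{11}$$
where $\lambda=1+2\log^+|X_{N-1}(e^{i\theta})|$. On this range of integration,
$$\int\frac{d\theta}{\sin\theta}\le C\ell_N,\qquad \int e^{-c\min(T,s)}\frac{d\theta}{\sin\theta}\le C.\tag{12}$$

*The bound on $S_0$.* By Lemma 5(ii), $\mathbb P(\Delta_{N-1}>1)\le CN^{-1/10}$. Lemma 9(ii), (11) and (12) then give $\mathbb E[S_0;\mathcal A]\le C\ell_N^{-1/2}$.

*The bound on $S_2$.* Let $r=e^{-1/N}$ and $z=re^{i\theta}$. The zeros of $X_{N-1}$ lie on the unit circle, and $|1-r\zeta|^2\ge r|1-\zeta|^2$ for $|\zeta|=1$. Hence $|X_{N-1}(e^{i\theta})|\le e|X_{N-1}(z)|\le2e|\phi_{2N-3}(z)|$, so
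$$\lambda\le C+2\big|\log|\phi_{2N-3}(z)|\big|.$$
By (6), $\mathbb E\lambda^4\le C\ell_N^2$. By Cauchy–Schwarz, the second term of (11) contributes at most $C\ell_N^2N^{-1/20}$.

For the first term, put $t_1=\min(T,\lfloor s\rfloor+1)$ and define $U''$ by
$$\log|\phi_{2N-3}(z)|=(U_T-U_{t_1})+U'+U'',\qquad U'=\sum_{l>e^T}\frac{\xi_lr^l\cos l\theta}{\sqrt l}.$$
We bound the three parts on $\{\tau>T\}$.

- On this event, $U_T-U_{t_1}=\sum_{t_1\le t<T}\mathbf 1\{\tau>t\}(U_{t+1}-U_t)$. The summands are orthogonal, so $\mathbb E[(U_T-U_{t_1})^2;\tau>T]\le C\sum_{t_1\le t<T}\mathbb P(\tau>t)$. Every $t$ in this sum exceeds $s$.
- The variable $U'$ is independent of the event and has variance at most $CT$. So $\mathbb E[U'^2;\tau>T]\le CT\,\mathbb P(\tau>T)$.
- The remainder $U''$ is the sum of $U_{t_1}$, a Gaussian of bounded variance that comes from replacing $r^l$ by 1 for $l\le e^T$, and the error in (6). So $\mathbb EU''^4\le Ct_1^2$, and $\mathbb E[U''^2;\tau>T]\le Ct_1\mathbb P(\tau>T)^{1/2}$.

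Lemma 9(ii) now gives $\mathbb E[\lambda^2;\tau>T]\le Ce^{-c\min(T,s)}\sqrt T$, with a smaller $c$. By (11) and (12), $\mathbb E[S_2;\mathcal A]\le C\ell_N^{1/2}$. ∎

**Proof of Theorem 2.** Lemma 7 with $k=p$ gives the order of $\lambda_{\min}(\Sigma)=1/\|\Sigma^{-1}\|$.

For a lower bound on $\lambda_{\max}(\Sigma)$, take $N=p$ and $e_\zeta=(1,\zeta,\dots,\zeta^{p-1})^\top$. By Lemma 2, $\Sigma=\gamma_0\int e_\zeta e_\zeta^*\,d\nu_N(\zeta)$. Lemma 10 then gives
$$\lambda_{\max}(\Sigma)\ge\tfrac12\,p\gamma_0\max_j\mu_j\gtrsim p^2\ell_p^{-1/2}.$$

For an upper bound, let $\nu$ be the spectral measure of the process, normalized to mass 1. Divide the circle into $p$ equal arcs $I$. If $f$ is a polynomial of degree below $p$, then
$$\max_I|f|^2\le|I|^{-1}\int_I|f|^2+2\int_I|ff'|,\qquad \|f'\|\le p\|f\|.$$
Summing over the arcs gives $\sum_I\max_I|f|^2\le Cp\|f\|^2$. Hence
$$\lambda_{\max}(\Sigma)\le Cp\gamma_0\max_I\nu(I).$$

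Now take $N=\lfloor p^{1/6}\rfloor$. By Lemma 2, the nodes $u_j$ and weights $\mu_j$ integrate polynomials of degree at most $2N-1$ exactly against the image of $\nu$ under $\theta\mapsto2\cos\theta$. So they form its Gauss quadrature. For large $p$, each arc maps to an interval shorter than $N^{-5}$, which on $\mathcal O_N$ contains at most one node. By (F5) and Lemma 10,
$$\max_I\nu(I)\le3\max_j\mu_j\lesssim\ell_N^{-1/2}\le C\ell_p^{-1/2}.$$
Thus $\lambda_{\max}(\Sigma)\asymp p^2\ell_p^{-1/2}$, and the order of $\kappa(\Sigma)$ follows. ∎

## C Other Results

**(F1) Szegő theorem for the Legendre ensemble** (Deift, Its and Krasovsky, 2011, Theorem 1.20, without singularities). Let $u_j=2\cos\theta_j$ have the density in Lemma 2. For fixed real $t_1,\dots,t_L$, as $N\to\infty$,
$$\mathbb E\exp\Big(\sum_{l=1}^Lt_l\sum_{j=1}^N\cos l\theta_j\Big)\to\exp\Big(\frac18\sum_{l=1}^Ll\,t_l^2\Big).$$

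**(F2) Critical and supercritical chaos** (Duplantier et al., 2014, Theorem 5; Madaule, Rhodes and Vargas, 2016, Theorem 2.2). Fix a smooth, even, nonnegative, positive definite function $\chi$ that is supported in $[-1,1]$, is nonincreasing on $[0,1]$, and has $\chi(0)=1$. Let $Y_t(x)$ be the centred Gaussian field with
$$\mathbb E\,Y_t(x)Y_{t'}(x')=\int_1^{e^{\min(t,t')}}\chi\big(u(x-x')\big)\,\frac{du}u.$$
For $t=t'$ and $x,x'\in[0,1]$, this covariance is $-\log(|x-x'|+e^{-t})+O(1)$. For $q\ge2$, put $Z_t=\int_0^1e^{qY_t(x)/\sqrt2}dx$. Then $Z_t/\beta_q(e^t)$ converges in law to a finite, strictly positive variable, where $\beta_q$ is as in Lemma 6.

**(F3) Kahane's inequality** (Kahane, 1985). Let $Y,Y'$ be continuous centred Gaussian fields on a compact interval, with $\operatorname{Cov}Y\le\operatorname{Cov}Y'$ pointwise. For a finite measure $\sigma$ and a convex function $F$ of at most polynomial growth,
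$$\mathbb EF\Big(\int e^{Y-\mathbb EY^2/2}d\sigma\Big)\le\mathbb EF\Big(\int e^{Y'-\mathbb EY'^2/2}d\sigma\Big).$$
We use it as follows. If two covariances differ by at most $C$, adding an independent $N(0,C)$ variable to either field makes its covariance the larger one. The choice $F(x)=-x^\eta$ then shows that $\int e^Y$ and $\int e^{Y'}$ have comparable moments of order $\eta\in(0,1)$. The choices $F(x)=e^{-\lambda x}$ show that a deterministic lower bound, in the sense of $\gtrsim$, passes from either integral to the other.

**(F4) Moving boundary** (Uchiyama, 1980). For standard Brownian motion,
$$\mathbb P\big(B(x)\ge-1-3x^{1/4}\text{ for all }x\le t\big)\le Ct^{-1/2}.$$
By Brownian scaling, replacing $-1$ by $-h$ with $h\ge1$ gives the bound $Cht^{-1/2}$.

**(F5) Chebyshev–Markov–Stieltjes inequalities** (Szegő, 1975, Theorem 3.41.1). Let $u_1<\dots<u_N$ and $\mu_j$ be the Gauss nodes and weights of a measure $\nu$ on an interval. Then
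$$\sum_{i<j}\mu_i\le\nu(-\infty,u_j)\le\nu(-\infty,u_j]\le\sum_{i\le j}\mu_i.$$

**(F6) Breiman's lemma** (Breiman, 1965). Let $A,B\ge0$ be independent. If $\mathbb P(A>x)$ is regularly varying with index $-1$, and $0<\mathbb EB^{1+\varepsilon}<\infty$ for some $\varepsilon>0$, then $\mathbb P(AB>x)\sim\mathbb EB\cdot\mathbb P(A>x)$.
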